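# The function space of Tangent Sensitivity and sharp generalization bounds for deep ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangent Sensitivity is the derivative of a network's parameter gradient with respect to its input. It has been observed to follow the generalization gap, and it has been suggested that it measures smoothness in some function space. We identify this space for ReLU networks of unrestricted width and weights. At every depth $L\ge3$, the least uniform bound on the Tangent Sensitivity under which a function $g$ on $[0,1]^d$ can be approximated lies between $\sqrt L\,d^{1/(2L)}\mathrm{Lip}(g)^{1-1/L}$ and $\sqrt L\,d^{1/L}\mathrm{Lip}(g)^{1-1/L}$. Both constants are optimal. The $q$-th moment of the sensitivity gives, locally, the Sobolev space $W^{1,q}$ if $q>L/(L-1)$. Below this threshold it restricts nothing once $L\ge4$. For $d\ge3$ we deduce a PAC bound of order $n^{-1/d}$ with no linearization error and no weight norms. Gradient descent can attain this order while the sensitivity stays bounded along its whole trajectory.

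## 1 Introduction and related work

Neural networks with far more parameters than training points often generalize well, and much of their theory is a search for a quantity that explains this. Many candidates are built from derivatives of the network, such as the flatness of the loss, the input Jacobian [14] and the features of the Neural Tangent Kernel [8]. Daróczy [4] proposed the mixed derivative in the input and the parameters, called Tangent Sensitivity. Rácz, Petreczky, Csertán and Daróczy [17] found that it correlates strongly with the generalization gap. They also derived a PAC bound in which the sensitivity along the optimization trajectory is divided by the square root of the sample size. That bound holds the training set fixed and contains a Taylor remainder, which is controlled only in the infinite width limit. They suggested that the sensitivity reflects smoothness in a suitable function space and could serve as a regularizer.

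Such questions are made precise by the *representation cost* of a function, the least value of a complexity measure among the networks that approximate it. For one hidden layer, weight decay [16, 18] and flatness [10, 11] both lead to seminorms built from second derivatives. For deep networks, Jacot [7] studied weight decay in the infinite depth limit, Ongie and Parhi [15] showed that it induces quasi-Banach spaces, and Nakhleh and Nowak [12] introduced deep variation spaces. We know of no identification of such a cost with a classical multivariate smoothness space at a fixed depth of three or more. The result closest to ours is that of Ma and Ying [9], who bound Sobolev seminorms by parameter gradients. Their inequality is one-sided and involves the norm of the first layer.

Some limitations of derivative-based measures are also known. Rescaling can make a minimum arbitrarily sharp [5], and a two-layer network can be as flat as possible on its training points without generalizing [19]. Gradient descent can store its sample in the parameters and use it later [1, 2]. We borrow this last idea for our trajectory construction.

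### 1.1 Our contribution

Informally, we show that from two hidden layers on, the Tangent Sensitivity carries the same information about a function as its first derivative does. The argument has four ingredients.

- A pointwise inequality bounds the input gradient by the Tangent Sensitivity, with no norm of the weights.
- The key step is a converse. Any $C^1$ function is approximated by a network with two hidden layers in which all neurons except $d+1$ are jointly negligible, at every input, in activation, input Jacobian and backpropagated gradient.
- These two facts determine the function space and give a PAC bound with a lower bound of the same order.
- An explicit gradient descent trajectory shows that controlling the sensitivity along the optimization path does not improve this order.

## 2 Problem setup

### 2.1 Notations

Inputs lie in $\Omega=[0,1]^d$ and labels in $\{-1,1\}$. The training set $D$ consists of $n$ independent pairs $(x_i,y_i)$. For a loss $\ell$, the empirical and true errors are $\mathcal L^D_{emp}(f)$ and $\mathcal L(f)$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell_1$ and maximum norms, and $\|\cdot\|$ for the Frobenius norm. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$, and $\|\cdot\|_\infty$ is the supremum over all of $\Omega$.

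Let $\sigma(t)=\max(t,0)$. A fully connected network of depth $L$ with parameters $\theta=(W_l,\beta_l)_{l\le L}$ is given by
$$h_0=x,\qquad z_l=W_lh_{l-1}+\beta_l,\qquad h_l=\sigma(z_l)\quad(l<L),\qquad f(\theta,x)=z_L\in\mathbb R .$$
The widths are finite but arbitrary. A neuron is *active* if its preactivation is positive. Let $\Sigma_l$ be the diagonal $0/1$ matrix of the active neurons in layer $l$. The forward Jacobians and the backpropagated gradients are
$$J_0=I_d,\quad J_l=\Sigma_lW_lJ_{l-1},\qquad b_L=1,\quad b_l=\Sigma_lW_{l+1}^Tb_{l+1}.$$
All derivatives are computed with $\sigma'(0)=0$, as in [17]. Thus
$$\nabla_{W_l}f=b_lh_{l-1}^T,\qquad \nabla_{\beta_l}f=b_l,\qquad \nabla_xf=J_l^Tb_l\quad(1\le l<L).$$
Gradient descent is the iteration $\theta_j=\theta_{j-1}-\eta(j)\nabla_\theta\mathcal L^D_{emp}(f(\theta_{j-1},\cdot))$.

### 2.2 Tangent Sensitivity

**Definition 1** ([4, 17]). The Tangent (Sample) Sensitivity is the matrix $S(\theta,x)=\partial_x\nabla_\theta f(\theta,x)$, the derivative being taken within the activation pattern of $x$.

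The block of $S$ belonging to $W_l$ is $b_l\otimes J_{l-1}$, and the blocks belonging to the biases vanish. Hence
$$\|S(\theta,x)\|^2=\sum_{l=1}^LT_l,\qquad T_l=|b_l|^2\,\|J_{l-1}\|^2. \tag{1}$$
We write $\|S(\theta,\cdot)\|_q$ for the $L^q$ norm of $x\mapsto\|S(\theta,x)\|$. The next definition follows [16, 18].

**Definition 2.** For $1\le q\le\infty$, the *sensitivity cost* of $g\in L^1(\Omega)$ at depth $L$ is
$$R_{L,q}(g)=\lim_{\varepsilon\to0}\ \inf\big\{\|S(\theta,\cdot)\|_q\ :\ \theta\text{ has depth }L,\ \|f(\theta,\cdot)-g\|_1\le\varepsilon\big\}.$$

The cost is lower semicontinuous in $L^1$. The function space in question consists of the functions of finite cost.

## 3 Function space

Let $U_g$ be the interior of the convex hull of the support of the distributional gradient of $g$ in $(0,1)^d$. Outside the closure of $U_g$, the function $g$ is locally constant. For $q=1$, read $W^{1,q}$ as $BV$ and $\|\nabla g\|_1$ as the total variation.

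**Theorem 3.** *Let $L\ge3$.*

*(a) The cost $R_{L,\infty}(g)$ is finite if and only if $g$ is Lipschitz, and*
$$\sqrt L\,d^{\frac1{2L}}\,\mathrm{Lip}(g)^{1-\frac1L}\ \le\ R_{L,\infty}(g)\ \le\ \sqrt L\,d^{\frac1L}\,\mathrm{Lip}(g)^{1-\frac1L}.$$
*Both constants are optimal for every $d$ and $L$.*

*(b) Let $1\le q<\infty$ and $p=q(1-1/L)$. Every $g\in W^{1,q}(\Omega)$ satisfies*
$$R_{L,q}(g)\le\kappa_q\sqrt L\,d^{\frac1L}\,\|\nabla g\|_q^{1-\frac1L},$$
*where $\kappa_q=1$ for $q\ge2$ and $\kappa_q=\sqrt2$ otherwise. Conversely, if $p>1$ or $L=3$, every $g$ of finite cost belongs to $W^{1,q}_{loc}(U_g)$. If $p>1$, then moreover*
$$R_{L,q}(g)\ge\sqrt L\,d^{\frac1{2L}}\,\|\nabla g\|_p^{1-\frac1L}.$$

*(c) If $L\ge4$ and $1\le q<L/(L-1)$, then $R_{L,q}(g)=0$ for every $g\in L^1(\Omega)$.*

Part (a) is an exact formula when $d=1$. Its two sides differ by a factor of at most $\sqrt2$ when $L\ge\log_2d$. By (b), $R_{L,2}(g)^2/L$ tends to the Dirichlet energy $\int|\nabla g|^2$ as $L\to\infty$.

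Part (c) includes the average norm ($q=1$) with three hidden layers, which is the setting of the experiments in [17]. This average does not restrict the function, so the correlation observed there must rely on further properties of the trained networks.

Depth three is necessary in Theorem 3. For $f=\sum_ja_j\sigma(\langle w_j,x\rangle+t_j)+\beta$, formula (1) is the sum of $da_j^2+|w_j|^2$ over the active neurons. A neuron that is active somewhere in $\Omega$ is active at a vertex. So $\|S\|_\infty\le C$ implies $\sum|a_j||w_j|\le2^{d-1}C^2/\sqrt d$, the sum being over these neurons. This bounds the total variation of $\nabla_xf$. For bounded outputs it also gives the generalization rate $n^{-1/2}$ [3, 13].

The lower bounds in Theorem 3 start from the arithmetic-geometric mean inequality applied to (1). The upper bounds come from the following result.

**Theorem 4.** *Let $g\in C^1(\Omega)$, $g_0=1+\|g\|_\infty$ and $\varepsilon>0$. There is a network of depth $3$ such that, at every $x\in\Omega$, each of the following holds up to an error of norm at most $\varepsilon$:*
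$$f(\theta,x)=g(x),\qquad h_1=\binom{x+\mathbf 1}{0},\qquad J_1=\binom{I_d}{0},\qquad b_1=\binom{\nabla g(x)}{0},$$
$$h_2=\binom{g(x)+g_0}{0},\qquad J_2=\binom{\nabla g(x)^T}{0},\qquad b_2=\binom10 .$$

The idea is to compute $g$ with first-layer neurons of very small scale. They hardly contribute to $h_1$ and $J_1$, but their backpropagated gradients are large. We then add second-layer neurons with tiny supports. Each subtracts this computation and substitutes a tangent plane of $g$, read from $d$ linear neurons. The substitution barely changes the values or the input derivatives. However, the supports cover $\Omega$ almost evenly, so the backward pass is moved from the small neurons to the linear ones. The proofs of Theorems 4 and 3 are in Appendices B and C.

## 4 PAC bound

Let $\mathcal F_{L,C}$ be the class of networks of depth $L$ with $\|S(\theta,\cdot)\|_\infty\le C$. Put
$$\Lambda=(C/\sqrt L)^{\frac L{L-1}}\,d^{-\frac1{2L-2}} .$$

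**Assumption 5.** The loss takes values in $[0,B]$ and is $K_{\mathcal L}$-Lipschitz in the prediction.

No smoothness or convexity of the loss is needed.

**Assumption 6.** There are $k\ge3$, $\Delta>0$ and a set $\mathcal M\subset\Omega$ containing the inputs such that, for each $0<\varepsilon\le\Delta$, the set $\mathcal M$ contains an $\varepsilon$-net of at most $(\Delta/\varepsilon)^k$ points.

For $d\ge3$ this always holds with $k=d$ and $\Delta=\sqrt d$. In general $k$ is the intrinsic dimension of the data.

**Theorem 7.** *Let $L\ge3$. Under Assumptions 5 and 6, with probability at least $1-\delta$ over $D$,*
$$\sup_{f\in\mathcal F_{L,C}}|\mathcal L(f)-\mathcal L^D_{emp}(f)|\le\frac{14K_{\mathcal L}\Lambda\Delta}{n^{1/k}}+B\sqrt{\frac2n}+B\sqrt{\frac{\log(1/\delta)}{2n}} .$$
*Conversely, let $\ell(t,y)=\min(|t-y|,B)$ with $B\ge2+\Lambda\sqrt d$. Suppose that every ball of radius $\rho>0$ has input probability at most $(\rho/\Delta')^k$. Then for every training set the supremum is at least $\frac14d^{-1/(2L-2)}\Lambda\Delta'(2n)^{-1/k}$.*

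The bound applies to the training sample itself, at any width and for any optimizer. Its proof is in Appendix D.

One might hope for a better rate among the networks that gradient descent reaches with bounded sensitivity. The next theorem rules this out.

**Theorem 8.** *For every $d$ there are $c_d,C_d>0$ with the following property. Let $n\ge1$, and let $\eta(1),\dots,\eta(T)$ be positive learning rates with sum $\tau\le c_dn^{-1/d}$. There are a distribution and an initialization $\theta_0$ of depth $4$, with at most $C_dn$ neurons, such that gradient descent on all parameters with the loss $|t-y|$ behaves as follows on every training set of size $n$ from the support.*

1. *The quantities $|h_l|$, $\|J_l\|$, $|b_l|$, $|\nabla_\theta f|$ and $\|S\|$ are at most $C_d$, for every $x\in\Omega$ and every point of the polygonal path $\theta_0,\dots,\theta_T$.*
2. *The final network satisfies $\mathcal L(f(\theta_T,\cdot))-\mathcal L^D_{emp}(f(\theta_T,\cdot))\ge\tau/2$.*

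The initial output in this example can be made arbitrarily small. A bound of the form given in [17], applied to the training sample without the Taylor remainder, would then be $O(n^{-1/2})$. The actual gap can be of order $n^{-1/d}$. So for $d\ge3$ the remainder cannot be dropped at a general initialization, and the exponent of Theorem 7 with $k=d$ is sharp even along trajectories. The proof is in Appendix E.

## 5 Discussion and future work

Over deep networks of unrestricted width, constraining the Tangent Sensitivity amounts to constraining the input gradient. The sensitivity is therefore a valid capacity measure, but its guarantees are nonparametric.

Theorems 4 and 8 bound $|h_l|$, $\|J_l\|$ and $|b_l|$ separately, so they also apply to any measure that is a continuous function of these norms. An example is $|\nabla_\theta f|^2=\sum_l|b_l|^2(1+|h_{l-1}|^2)$. This is the diagonal of the tangent kernel, and its average is a standard measure of flatness. By Theorem 4, every $g$ with $\|g\|_\infty\le1$ and $\mathrm{Lip}(g)\le1$ is a uniform limit of depth-three networks with $|\nabla_\theta f|^2\le5d+13$ everywhere. The second-order regularity that flatness enforces with one hidden layer [10, 11] is thus lost with two.

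Several questions remain. We have not determined the space at the critical exponent $q=L/(L-1)$ for $L\ge4$. The $W^{1,q}$ converse in Theorem 3(b) does not describe the behavior at the boundary of $U_g$. The initialization in Theorem 8 is designed, and random initializations may allow better rates. Finally, $S$ ignores the jumps of $\nabla_\theta f$ between activation regions, and a measure that counts them may lead to a smaller space.

## Appendix A. Pointwise inequalities

**Lemma 9.** *For every network of depth $L\ge2$ the following hold.*

*(i) At every input, $|b_l|\|J_l\|\ge|\nabla_xf|$ for $1\le l<L$, and*
$$\|S\|^2\ \ge\ L\Big(d\prod_{l=1}^{L-1}|b_l|^2\|J_l\|^2\Big)^{1/L}\ \ge\ L\,d^{1/L}|\nabla_xf|^{2-2/L}.$$

*(ii) At every input, $\|J_1\|\,|\nabla_xf|^{L-2}\le\|S\|^{L-1}$ and $|\nabla_xf|\le\|J_1\|\|S\|$.*

*(iii) If $x$ lies in the convex hull of $x^1,\dots,x^m$, then $\|J_1(x)\|^2\le\sum_i\|J_1(x^i)\|^2$.*

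*(iv) For positive $\rho_1,\dots,\rho_L$ with product $1$, there is a network computing the same function in which each $T_l$ is multiplied by $\rho_l$.*

*Proof.* The first claim of (i) follows from $\nabla_xf=J_l^Tb_l$. Since $\|J_0\|^2=d$ and $b_L=1$, regrouping gives $\prod_lT_l=d\prod_{l<L}|b_l|^2\|J_l\|^2$. Now apply the arithmetic-geometric mean inequality to (1).

For (ii), regroup $T_2\cdots T_L\le\|S\|^{2L-2}$ in the same way, and note that $|b_1|\le\|S\|$.

For (iii), $\|J_1(x)\|^2$ is the sum of $|w_j|^2$ over the rows $w_j$ of $W_1$ whose neurons are active at $x$. Each such neuron is active at some $x^i$.

Part (iv) is the usual rescaling [5, 13]. For positive $\gamma_l$ with $\gamma_0=\gamma_L=1$, replace $W_l$ by $(\gamma_l/\gamma_{l-1})W_l$ and $\beta_l$ by $\gamma_l\beta_l$. This multiplies $T_l$ by $(\gamma_{l-1}/\gamma_l)^2$. ∎

## Appendix B. Proof of Theorem 4

Polynomials are dense in $C^1(\Omega)$. Keeping $g_0$ fixed, we may therefore assume that $g$ is a polynomial with $g+g_0\ge1/2$ on $\Omega$. Let $K$ be a large integer and put
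$$\delta=K^{-1/2},\qquad\lambda=K^{-9/2},\qquad r=K^{-6}.$$
Constants in $O(\cdot)$ depend only on $g$ and $d$. We show that all errors are $O(\delta)$.

**A shallow approximation.** Powers of linear forms span the polynomials. So $g$ is a finite sum of terms $\pi(\langle u,x\rangle)$, where $\pi$ is a univariate polynomial and $|u|=1$. Interpolate each $\pi$ linearly on a sufficiently fine grid of $[-\sqrt d-1,\sqrt d+1]$. We obtain
$$\tilde g(x)=\alpha_0+\sum_{j\ge1}\alpha_j\,\sigma(\langle u_j,x\rangle-t_j),\qquad|u_j|=1,\quad|t_j|\le\sqrt d+1,$$
with $|\tilde g-g|\le r^2$ and $|\nabla\tilde g-\nabla g|\le r$ everywhere on $\Omega$. The coefficients of one interpolant are its first slope and its slope changes. Their absolute sum is at most $\max|\pi'|+\int|\pi''|$. Hence $\sum_{j\ge1}|\alpha_j|=O(1)$, independently of the grid.

**First layer.** Let $\mathcal T=\frac rK\mathbb Z\cap[-2,3]$, so that $|\mathcal T|=O(K^7)$. The layer has three groups of neurons:

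1. $\sigma(x_i+1)=x_i+1$, for $i\le d$;
2. $\delta\sqrt{|\alpha_j|}\,\sigma(\langle u_j,x\rangle-t_j)$, for $j\ge1$ with $\alpha_j\ne0$;
3. $\delta|\mathcal T|^{-1/2}\sigma(\pm(x_i-t))$, for $i\le d$, $t\in\mathcal T$ and both signs.

Groups 2 and 3 contribute $O(\delta)$ to $|h_1|$ and $\|J_1\|$, as required.

**Second layer.** Let $\Gamma=\frac rK\mathbb Z^d\cap[-1,2]^d$. For $c\in\Gamma$ define
$$g_c(x)=g(c)+\langle\nabla g(c),x-c\rangle,\qquad \omega_c(x)=\sum_{i}\big[\sigma(x_i-c_i-2r)+\sigma(c_i-2r-x_i)\big],$$
$$\zeta_c(x)=g_c(x)-\tilde g(x)+\lambda\big(r-|x-c|_1\big)-M\omega_c(x),$$
where the constant $M$ is fixed below. We realize $\zeta_c$ as an affine function of $h_1$. The term $g_c$ is read from group 1, the term $\tilde g$ from group 2, and the last two terms from group 3.

Let $\nu=(2K)^d/d!$, the volume of the $\ell_1$ ball of radius $K$. The first neuron of the layer has preactivation $\tilde g+g_0>0$ and output weight $1$. For each $c\in\Gamma$ there is also a neuron with preactivation $\zeta_c/(\delta\sqrt\nu)$ and output weight $\delta/\sqrt\nu$. With output bias $-g_0$,
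$$f(\theta,x)=\tilde g(x)+\frac1\nu\sum_{c\in\Gamma}\sigma(\zeta_c(x)).$$

**The active set.** Fix $x\in\Omega$ and let $\mathcal A=\{c:\zeta_c(x)>0\}$. We claim that, for a suitable $M$ and all large $K$,
$$\{c\in\Gamma:|x-c|_1\le r(1-1/K)\}\subset\mathcal A\subset\{c\in\Gamma:|x-c|_1\le r(1+1/K)\}. \tag{2}$$
Put $s=|x-c|_\infty\le2$. By Taylor's theorem, $g_c(x)-\tilde g(x)=O(s^2+r^2)$.

If $s>3r$, this difference is $O(s)$, while $\omega_c(x)\ge s/3$ and $r-|x-c|_1<0$. So $\zeta_c(x)<0$ if the constant $M$ is large enough.

If $s\le3r$, the difference is $O(K^{-12})$, which is smaller than $\lambda r/K=K^{-23/2}$. Moreover $\omega_c(x)\ge0$, with equality when $s\le2r$. This proves (2).

Compare the lattice points in (2) with the lattice cubes centered at them. This shows that $|\mathcal A|$ lies between the volumes of the $\ell_1$ balls of radii $K\pm(1+d/2)$. Therefore
$$|\mathcal A|/\nu=1+O(1/K). \tag{3}$$
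For $c\in\mathcal A$, all neurons occurring in $\omega_c$ are inactive at $x$. Both $\zeta_c(x)$ and $\nabla\zeta_c(x)$ are then $O(\lambda)$.

**Estimates for the second layer.** By (3), the neurons indexed by $\Gamma$ contribute $O(\lambda/\delta)$ to $|h_2|$ and $\|J_2\|$. They contribute $O(\delta)$ to $|b_2|$ and $O(\lambda)$ to the output. The first neuron gives the stated main terms up to $O(r)$.

**Estimates for $b_1$.** On group 1, $b_1$ equals
$$\frac1\nu\sum_{c\in\mathcal A}\nabla g(c)=\nabla g(x)+O(1/K).$$
An active neuron of group 2 has the entry $\pm\delta^{-1}\sqrt{|\alpha_j|}\,(1-|\mathcal A|/\nu)$. By (3), this group has norm $O(1/(K\delta))=O(\delta)$.

An active neuron of group 3 reaches the output only through the terms $\lambda|x-c|_1$ with $c\in\mathcal A$. Each such term involves at most $d$ active neurons. So even the $\ell_1$ norm of $b_1$ on this group is at most
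$$d\,\lambda\,\delta^{-1}|\mathcal T|^{1/2}\,|\mathcal A|/\nu=O(K^{-9/2+1/2+7/2})=O(\delta).\qquad∎$$

## Appendix C. Proof of Theorem 3

### C.1 The inequalities in (a) and (b)

By Lemma 9(i), every network satisfies $\|S\|_q\ge\sqrt L\,d^{1/(2L)}\|\nabla_xf\|_p^{1-1/L}$, where $p=\infty$ if $q=\infty$. For $1<p\le\infty$ the seminorm $\|\nabla\cdot\|_p$ is lower semicontinuous in $L^1$. This gives the lower bounds.

For the upper bounds, first let $g\in C^1(\Omega)$. Take the network of Theorem 4 and insert $L-3$ layers before the output, each consisting of one neuron that carries $f+g_0>0$. As $\varepsilon\to0$, uniformly on $\Omega$,
$$T_1\to d|\nabla g|^2,\qquad T_2\to d,\qquad T_l\to|\nabla g|^2\quad(l\ge3).$$
Fix $\xi>\|\nabla g\|_q$ and let $E=d^{2/L}\xi^{2-2/L}$. The numbers $\rho_1=E/(d\xi^2)$, $\rho_2=E/d$ and $\rho_l=E/\xi^2$ for $l\ge3$ have product $1$. After the rescaling of Lemma 9(iv),
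$$\|S(\theta,x)\|^2\to E\big(1+(L-1)|\nabla g(x)|^2/\xi^2\big)\quad\text{uniformly}.$$
For $q\ge2$, the triangle inequality in $L^{q/2}$ gives $R_{L,q}(g)^2\le LE$. For $q<2$, the inequality $\sqrt{1+t^2}\le1+t$ gives $R_{L,q}(g)\le\sqrt E(1+\sqrt{L-1})\le\sqrt{2LE}$. Now let $\xi$ decrease to $\|\nabla g\|_q$.

For general $g$, dilate about the center of $\Omega$ and mollify. This gives smooth $g_j\to g$ in $L^1$ with $\limsup\|\nabla g_j\|_q\le\|\nabla g\|_q$. Lower semicontinuity of the cost completes the argument.

Networks with $\|S\|_\infty\le C$ are uniformly Lipschitz by Lemma 9(i). So for them $L^1$ convergence implies uniform convergence, which we use below.

### C.2 Optimality of the constants

A nonconstant affine function is computed by a chain of single neurons that are always active. In this network $|b_l|\|J_l\|=|\nabla g|$ for all $1\le l<L$, and the $T_l$ are constant. Equalizing them by Lemma 9(iv) gives equality in the lower bound.

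For the upper constant, divide $\Omega$ into $m^d$ equal closed cells. Let $g_m$ be the distance to the set of their centers, so that $\mathrm{Lip}(g_m)=1$. Suppose that $R_{L,\infty}(g_m)<C$ for all $m$. We show that $C\ge\sqrt L\,d^{1/L}$. Constants in $O(\cdot)$ may depend on $C$, $d$ and $L$.

For large $m$, choose a network with $\|S\|_\infty\le C$ and $\|f-g_m\|_\infty\le m^{-2}$. Along a segment of length $1/(2m)$ starting at a center, $g_m$ increases by $1/(2m)$. Also, $\nabla_xf$ takes finitely many values. Hence for every cell $Q$ and unit vector $u$ there is $x\in Q$ with
$$\langle\nabla_xf(x),u\rangle\ge1-4/m. \tag{4}$$
At such a point $\|J_1\|=O(1)$, by Lemma 9(ii).

Pick such a point in each of the $2^d$ corner cells. A half-space that meets $[1/m,1-1/m]^d$ contains one of these points. So the first-layer neurons that are active somewhere in this inner cube have $\sum|w_j|^2=O(1)$. A hyperplane meets $O(m^{d-1})$ cells. By averaging, there is an inner cell $Q$ such that the neurons changing state in $Q$ have $\sum|w_j|^2=O(1/m)$.

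Let $A=\sum w_jw_j^T$, summed over the neurons that are active somewhere in $Q$. On $Q$ we have $J_1^TJ_1\preceq A$ and $\operatorname{tr}A\le\|J_1\|^2+O(1/m)$. Choose a unit vector $u$ with $u^TAu\le\operatorname{tr}A/d$, and a point $x\in Q$ satisfying (4). At this point,
$$(1-4/m)^2\le\langle b_1,J_1u\rangle^2\le|b_1|^2\big(\|J_1\|^2+O(1/m)\big)/d .$$
Since $|b_1|\le C$, we get $|b_1|^2\|J_1\|^2\ge d-O(1/m)$. For the other layers, $|b_l|\|J_l\|\ge1-4/m$. Lemma 9(i) now gives $C^2\ge L(d^2-O(1/m))^{1/L}$, and we let $m\to\infty$.

### C.3 The converse in (b)

Let $f_j\to g$ in $L^1$ be networks with bounded $\|S\|_q$, and fix $x^0\in U_g$. Choose finitely many points $y^i$ in the support of $\nabla g$, and a radius $\rho>0$, with two properties. The convex hull of the $y^i$ contains the ball of radius $2\rho$ about $x^0$, and the balls $\mathcal B_i$ of radius $\rho$ about the $y^i$ lie in $\Omega$. For any choice of $x^i\in\mathcal B_i$, the convex hull of the $x^i$ then contains the ball $\mathcal B$ of radius $\rho$ about $x^0$.

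Below, constants in $O(\cdot)$ do not depend on $j$. It suffices to find, for all large $j$, a point of each $\mathcal B_i$ at which $\|J_1\|=O(1)$. Lemma 9(iii) then gives $\|J_1\|=O(1)$ on $\mathcal B$. By Lemma 9(ii), the gradients $\nabla f_j$ are then bounded in $L^q(\mathcal B)$, so $g\in W^{1,q}(\mathcal B)$.

The function $g$ is not constant on $\mathcal B_i$. So there is $c>0$ such that
$$E_j=\{(x,x')\in\mathcal B_i^2:|f_j(x)-f_j(x')|\ge c\}$$
has measure at least $c$ for large $j$. We also use the Poincaré inequality
$$\iint_{\mathcal B_i^2}|h(x)-h(x')|\,dx\,dx'\le C_{d,\rho}\int_{\mathcal B_i}\|\partial_xh\|. \tag{5}$$
It follows by integrating along segments, so it holds for Lipschitz maps $h$ with values in a Euclidean space of any dimension.

*The case $p>1$.* By (5), $\int_{\mathcal B_i}|\nabla f_j|$ is bounded below. By Lemma 9(i), $\|\nabla f_j\|_p$ is bounded above. Hölder's inequality then gives $c'>0$ such that $|\nabla f_j|\ge c'$ on a subset of $\mathcal B_i$ of measure at least $c'$. By Markov's inequality, this subset contains a point with $\|S\|=O(1)$. There $\|J_1\|=O(1)$, by Lemma 9(ii).

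*The case $L=3$.* Here $\|J_2\|\le\|S\|$. Apply (5) to $h_2$ and use Markov's inequality. We find $(x,x')\in E_j$ for which $|h_2(x)-h_2(x')|$, $\|S(x)\|$ and $\|S(x')\|$ are all $O(1)$. The vector $h_2(x)-h_2(x')$ is supported on neurons that are active at $x$ or at $x'$. Hence
$$c\le|f_j(x)-f_j(x')|\le\big(|b_2(x)|+|b_2(x')|\big)\,|h_2(x)-h_2(x')| .$$
So $|b_2|$ is bounded below at one of the two points. At that point $\|J_1\|\le\|S\|/|b_2|=O(1)$.

### C.4 Proof of (c)

By lower semicontinuity, we may assume that $g$ takes a constant value $g_Q$ on each cell $Q=\prod_i[k_i/m,(k_i+1)/m]$ of a fixed grid.

For small $w>0$, let $\phi_k$ equal $2$ outside $[k/m,(k+1)/m]$ and $-1$ on $[k/m+w,(k+1)/m-w]$, and let it be linear on the two remaining intervals. The first layer consists of the neurons $\sigma(x_i-t)$ at the breakpoints $t$. The second layer consists of the neurons $\sigma(\phi_k(x_i))$. The third layer consists of
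$$v_Q=\sigma\Big(1-\sum_i\sigma(\phi_{k_i}(x_i))\Big).$$
The output is $\sum_Qg_Qv_Q$, carried through $L-4$ single neurons kept active by a constant offset. It converges to $g$ in $L^1$ as $w\to0$.

Let $E_w$ be the set of points within distance $w$ of a grid hyperplane. It has measure $O(w)$. Outside $E_w$ we have $J_2=0$, and hence $J_l=0$ for all $l\ge2$. There, only one neuron $v_Q$ is active, and all neurons feeding it with nonzero weight are inactive. Thus $b_2=0$ and $b_1=0$. By (1), $S=0$ outside $E_w$.

On $E_w$, the quantities $\|J_1\|$ and $|b_l|$ for $l\ge2$ are $O(1)$, while $|b_1|$ and $\|J_l\|$ for $l\ge2$ are $O(1/w)$. So $T_2=O(1)$, and the other $L-1$ terms are $O(w^{-2})$. By Lemma 9(iv) we can make every term $O(w^{-2+2/L})$. Then
$$\|S\|_q^q=O(w^{1-q(1-1/L)})\to0.\qquad∎$$

## Appendix D. Proof of Theorem 7

By Lemma 9(i), every $f\in\mathcal F_{L,C}$ is $\Lambda$-Lipschitz. The upper bound now follows from Dudley's argument [6], which we include for the constant.

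Let $N_j\subset\mathcal M$ be a $\Delta2^{-j}$-net of at most $2^{jk}$ points. Choose the integer $I$ with $2^I\le n^{1/k}<2^{I+1}$. Let $\pi_I(x)$ be a point of $N_I$ nearest to $x$, and let $\pi_{j-1}(x)$ be a point of $N_{j-1}$ nearest to $\pi_j(x)$, with a fixed rule for ties. Let $Z_j$ be the $\ell_1$ distance between the empirical and true laws of $(\pi_j(x),y)$. This pair takes at most $2^{jk+1}$ values, so the Cauchy–Schwarz inequality gives $\mathbf EZ_j\le\sqrt{2^{jk+1}/n}$.

Telescope $\ell(f(x),y)$ along $x,\pi_I(x),\dots,\pi_0(x)$. The increment from $\pi_{j-1}$ to $\pi_j$ is a function of $(\pi_j(x),y)$ bounded by $K_{\mathcal L}\Lambda\Delta2^{1-j}$. Therefore
$$\sup_f|\mathcal L(f)-\mathcal L^D_{emp}(f)|\le K_{\mathcal L}\Lambda\Delta\Big(2^{1-I}+\sum_{j=1}^I2^{1-j}Z_j\Big)+BZ_0 .$$
Since $k\ge3$, the expectation of the bracket is at most
$$\Big(4+\frac{2\sqrt2}{1-2^{-1/2}}\Big)n^{-1/k}\le14n^{-1/k}.$$
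McDiarmid's inequality gives the stated bound.

For the converse, put $\Lambda'=d^{-1/(2L-2)}\Lambda$. By Theorem 3(a), a function with Lipschitz constant below $\Lambda'$ has cost below $C$. So the uniform closure of $\mathcal F_{L,C}$ contains all $\Lambda'$-Lipschitz functions. In particular it contains $1$ and $1+\Lambda'\varphi$, where $\varphi$ is the distance to the training inputs.

These two functions have the same empirical error, and their true errors differ by $\Lambda'\mathbf E\varphi$. The balls of radius $\rho=\Delta'(2n)^{-1/k}$ about the training inputs have total probability at most $1/2$, so $\mathbf E\varphi\ge\rho/2$. One of the two functions therefore has a gap of at least $\Lambda'\rho/4$. ∎

## Appendix E. Proof of Theorem 8

The first gradient step switches off one neuron for each training input, at a time when this has almost no effect on the output. A shared bias then grows and raises a bump wherever a neuron was switched off.

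Let $m=\lceil(An)^{1/d}\rceil$ and $s=1/(16m)$, and suppose that $\tau\le as$. Here $A$ is large and $a$ is small, both depending only on $d$. They determine $c_d$. Constants in $O(\cdot)$ depend only on $d$, and not on $A$ or $a$. The number $\gamma>0$ is chosen last, sufficiently small in terms of $d$, $n$, $\eta(1)$ and $\tau$.

**Distribution.** Let $\Gamma$ be the set of centers of the grid of side $1/m$. The input is uniform on $\Gamma$ and the label is always $1$. For $c\in\Gamma$ put
$$\rho_c(x)=|x-c|_\infty/s,\qquad\omega_{c,k}(x)=\sum_{i,\pm}\sigma(\pm(x_i-c_i)-ks),\quad k\in\{4,6\}.$$
The cell of $c$ is $\{\rho_c\le8\}$.

**Initialization.** Let $\kappa=1/(100\sqrt d)$. The first layer contains the $d$ linear neurons $\kappa(x_i+1)$. It also contains the $4dm$ distinct summands of the functions $\omega_{c,k}$, each multiplied by $\kappa m^{-1/2}$. We call these the *wall neurons*. Initially $|h_1|\le0.03$ and $\|J_1\|=O(1)$.

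The second-layer preactivations are
$$U=1,\qquad P_c=s-\omega_{c,4},\qquad G_c=\gamma(1-\omega_{c,4}/s),\qquad Q_{c,i,\pm}=\pm(x_i-c_i)-s-7\omega_{c,6},$$
where $x_i$ is read from the linear neurons. The third-layer preactivations are
$$V=\sigma(U)-\sum_c\sigma(G_c),$$
$$Y_c=\sigma(U)-1-\frac\tau4+\sigma(P_c)-s-\sum_{i,\pm}\sigma(Q_{c,i,\pm})-\frac{\sigma(G_c)}\gamma .$$
The output is $\sigma(V)-1+\sum_c\sigma(Y_c)$. All other weights start at zero and are trained like the rest. There are at most $C_dn$ neurons, and the initial output is at most $\gamma$ in absolute value. From now on the same letters denote the current preactivations, and $W_2^0$ denotes the initial second weight matrix.

**The trajectory.** Parametrize the polygonal path by the accumulated learning rate $t\in[0,\tau]$. As long as $f<1$ on the sample, a step of rate $\eta$ adds
$$\frac\eta n\sum_{i=1}^nb_{l,v}(x_i)\,\big(1,\ h_{l-1}(x_i)\big) \tag{6}$$
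to the bias and incoming weights of neuron $v$ in layer $l$. We claim that the following hold along the whole path, for some $C_0=C_0(d)$.

- **(I)** On $\Omega$ we have $|f|<1$, $|h_1|\le1/20$ and $|h_l|,\|J_l\|,|b_l|\le C_0$.
- **(II)** The second-layer neurons with index $c$ are inactive where $\rho_c\ge7$.
- **(III)** On $\Gamma$ we have $\Sigma_1(W_2^0)^Tb_2=0$.

Assume these at all iterates before time $t$. We prove them at time $t$. The constants in the error terms $O(t)$ and $O(t^2)$ may depend on $C_0$. We choose $a$ after $C_0$, so small that all terms $O(t)$ below are less than $s/2$. The bounds $O(1)$ then do not depend on $C_0$, which closes the induction.

*The first two layers.* By (I) and (6), the parameter vector has moved by $O(t)$. By (III), $|b_1|=O(t)$ on the sample at the earlier iterates. So the first layer has moved by $O(t^2)$, and it does not move during the first step.

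The rows of $W_2^0$ have norm $O(\sqrt m)$, and $t\sqrt m\le1$. Hence the second-layer preactivations and their input gradients are within $O(t)$ of their initial values, which are $O(1)$. For the same reason, the wall neurons of $\omega_{c,4}$ and $\omega_{c,6}$ are still inactive where $\rho_c\le3$. Initially $P_c\le-s$ and $Q_{c,i,\pm}\le-s$ where $\rho_c\ge7$. This proves (II) for these neurons.

*The neurons $G_c$.* Suppose that $c$ is not in the sample. By (II) at the earlier iterates, the incoming parameters of $G_c$ have not changed. Thus $G_c\le\gamma$ everywhere, $G_c=\gamma$ where $\rho_c\le3$, and $G_c<0$ where $\rho_c\ge7$.

Now suppose that $c$ is in the sample. At $\theta_0$, the entry of $b_2$ for $G_c$ is $-1$ at $c$ and $0$ at the other centers. By (6), during the first step its bias is at most $\gamma-t/n$. Its incoming weights start nonpositive and do not increase. Take $n\gamma<\eta(1)$. Then $G_c$ is at most its initial value for $t\le n\gamma$, and it is inactive at every input at all later times. This completes (II), and gives $|h_2|,\|J_2\|=O(1)$.

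*The third layer.* We have $\sigma(P_c)\le s+O(t)$ and
$$Y_c\le-\frac\tau4+\big(\sigma(P_c)-s\big)-\sum_{i,\pm}\sigma(Q_{c,i,\pm})-\frac{\sigma(G_c)}\gamma+O(t).$$
The right side is negative in each of the following cases:

- if $2\le\rho_c\le6$, because some $Q_{c,i,\pm}$ is at least $s-O(t)$;
- if $\rho_c\ge6$, because $P_c$ is inactive;
- if $\rho_c\le2$ and $c$ is not in the sample, because $G_c=\gamma$;
- if $t\le n\gamma$, because $\gamma$ is small compared with $\tau/n$.

So $Y_c$ is active only if $\rho_c<2$, the center $c$ is in the sample, and $G_c$ is inactive.

At any input, the active neurons of layers 2 and 3 are therefore $U$, $V$ and some neurons with one common index $c$. All weights between active neurons of these layers, and all output weights, are within $O(t)$ of $\{0,\pm1\}$. It follows that $|h_3|$, $\|J_3\|$, $|b_3|$ and $|b_2|$ are $O(1)$, and that $|f|=O(\tau)$.

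*The vector $b_1$.* Write $b_1=\Sigma_1(W_2^0)^Tb_2+O(t)$. The initial row of $U$ is zero, and that of $G_c$ has norm $O(\gamma\sqrt m/s)=O(1)$. It remains to consider the rows of $P_c$ and $Q_{c,i,\pm}$.

Where $\rho_c\le3$, their wall neurons are inactive and their other initial weights are $O(1)$. Where $\rho_c>3$, the neuron $Y_c$ is inactive, so their entries in $b_2$ are $O(t)$. There they contribute $O(t\sqrt m)=O(1)$. This completes (I).

At $x=c$, the neurons $Q_{c,i,\pm}$ and the wall neurons of $c$ are inactive. This gives (III), and the claim is proved. Part 1 of the theorem follows from (I).

**The gap.** The output weights stay positive and all activations are nonnegative. By (6), no parameter of layers 3 and 4 ever decreases. So the entry of $b_2$ for $P_c$ is nonnegative, and the entry for $U$ lies in $[1,3]$. Using (6) and $|h_1|\le1/20$, at the final time we get
$$U(x)=1+u+e(x),\qquad\tau\le u\le3\tau,\qquad0\le e(x)\le\tau/100,\qquad P_c(c)\ge s,$$
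where $u$ does not depend on $x$. For every $c$ in the sample it follows that $Y_c(c)\ge u-\tau/4\ge3\tau/4$. The output weight of $Y_c$ is at least $1$.

Consider the rest of the output, namely the bias and the contribution of $V$. At a center $c$, the active second-layer neurons are $U$, $P_c$ and possibly $G_c$. The weight from $P_c$ to $V$ is $O(\tau)$, and $P_c(c)=O(s)$. Hence this part of the output varies over $\Gamma$ by at most
$$(1+O(\tau))\frac\tau{100}+O(\tau s+\gamma)\le\frac\tau{20},$$
provided that $A$ is large and $\gamma$ is small.

Let $F$ be the maximum of this part on $\Gamma$. Then $F+0.7\tau\le f\le F+O(\tau)$ on the sample, and $f\le F$ on the rest of $\Gamma$. The sample covers a fraction at most $1/A$ of $\Gamma$. Since the loss equals $1-f$,
$$\mathcal L(f)-\mathcal L^D_{emp}(f)\ge0.7\,\tau-O(\tau/A)\ge\tau/2$$
for $A$ large enough. ∎
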